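\documentclass[11pt]{amsart}
\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{ques}{Question}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{n-1}}
\newcommand{\Rad}{\mathcal{R}}

\title{The exceptional scales in the Busemann-Petty problem for dilations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K,L\subset\R^n$ be symmetric convex bodies such that every central hyperplane section of every dilate of $K$ has measure at most that of the corresponding section for $L$. We study the set $E$ of those $t>0$ for which $tK$ nevertheless has larger measure than $tL$. For the density $e^{-|x|^p}$, $p\ge1$, we prove that $|E\cap[T,2T]|\le C(K,L,p)\,T^{1-p/2}\ln T$ for $T\ge 2$, and for $n\ge7$ we construct bodies that attain this bound up to logarithmic factors. For $n\ge7$, the set $E$ can have infinite length exactly when $p\le2$, which includes the Gaussian case. For a non-constant $\log$-concave density depending on a norm whose unit ball is $C^2$ with positive curvature, $E$ can be all of $(0,\infty)$ if and only if this ball is not an intersection body.
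\end{abstract}

\maketitle

\section{Introduction}

We write $|x|$ for the Euclidean norm of $x\in\R^n$, $\Sp$ for the unit sphere, $\xi^\perp$ for the hyperplane through the origin orthogonal to $\xi\in\Sp$, and $|A|$ for the Lebesgue measure of a set $A$. A symmetric convex body $K=-K$ is the unit ball of a norm $\|\cdot\|_K$, and its radial function is $\rho_K(\theta)=\|\theta\|_K^{-1}$, $\theta\in\Sp$. The spherical Radon transform is $\Rad g(\xi)=\int_{\Sp\cap\xi^\perp}g$. It is self-adjoint, and it is an automorphism of the Fr\'echet space of even $C^\infty$ functions on $\Sp$ (see \cite{He}). A symmetric body $M$ is an intersection body if $\rho_M=\Rad\psi$ for a non-negative even measure $\psi$. If a measure $\mu$ has a continuous density $f$, we put $\mu_{n-1}(K\cap\xi^\perp)=\int_{K\cap\xi^\perp}f$.

The Busemann-Petty problem asks whether, of two symmetric convex bodies, the one with smaller central hyperplane sections has smaller volume. This is so exactly when $n\le4$ (see \cite{GKS, Lu, Zh}), and Zvavitch \cite{Z1} obtained the same answer for every even, positive, continuous density. V.~Milman suggested, for the Gaussian measure, the stronger hypothesis
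\begin{equation}\label{hyp}
\mu_{n-1}(rK\cap\xi^\perp)\le\mu_{n-1}(rL\cap\xi^\perp),\qquad\forall\xi\in\Sp,\quad\forall r>0.
\end{equation}
Zvavitch \cite{Z2} showed that it does not imply $\mu(K)\le\mu(L)$ when $n\ge7$. Lafi and Zvavitch \cite{LZ} extended his construction to rotation invariant $\log$-concave measures for $n\ge7$, and to certain densities $e^{-\phi(\|x\|_L)}$ for $n\ge5$. Here and below, $\phi:[0,\infty)\to[0,\infty)$ is convex, non-decreasing and non-constant. For recent work on other versions of the Busemann-Petty problem, see \cite{KZ, Z3}.

The hypothesis (\ref{hyp}) is invariant under a common dilation of $K$ and $L$, but the conclusion is not. So the extent to which a pair violates the conclusion is described by the set of \emph{exceptional scales}
$$
E=E_\mu(K,L)=\{t>0:\ \mu(tK)>\mu(tL)\}.
$$
The counterexamples of \cite{LZ} are obtained by letting $t\to0$, where $\mu$ behaves like volume, and for them $E$ is bounded. Indeed, their densities have the form $e^{-\phi(\|x\|_L)}$, and $L\not\subset K$. Hence, for some $c>0$ and $r<1$, and all large $t$,
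$$
t^{-n}\big(\mu(tL)-\mu(tK)\big)\ge ce^{-\phi(rt)}-|K|e^{-\phi(t)}>0.
$$
The positive results of \cite{LZ} concern the opposite limit $t\to\infty$. They rest on large deviation estimates that hold outside a set of $t$ of finite length (see \cite[Remark 1]{LZ} and \cite[Theorem 3.1]{LZ2}). This suggests that Milman's question might have an affirmative answer at most large scales.

\begin{ques}\label{q1}
Let $\mu$ be the Gaussian measure or, more generally, the measure with density $e^{-|x|^p}$, $p\ge1$. If symmetric convex bodies $K,L$ satisfy (\ref{hyp}), how large can $E$ be? Must it be bounded, or at least of finite length?
\end{ques}

In Section \ref{upper}, we prove that in every dimension
$$
|E\cap[T,2T]|\le C(K,L,p)\,T^{1-p/2}\ln T,\qquad T\ge2.
$$
In particular, for the Gaussian measure Milman's conclusion holds for all $t\le T$ outside a set of length $O(\ln^2T)$.

In Section \ref{lower}, we construct for each $n\ge7$ and $p\geq 1$ a pair satisfying (\ref{hyp}) with
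$$
|E\cap[T,2T]|\ge\frac{c\,T^{1-p/2}}{\ln T\,\ln\ln T}\qquad\text{for all large }T.
$$
So for $n\ge7$ the exponent $1-p/2$ is sharp, $E$ need not be bounded, and $E$ always has finite length if and only if $p>2$. We do not determine whether $E$ can be unbounded for these densities when $n=5,6$.

\begin{ques}\label{q2}
Let $\mu$ have density $e^{-\phi(\|x\|_M)}$, where $M$ is a symmetric convex body. Can a pair satisfying (\ref{hyp}) have $\mu(tK)>\mu(tL)$ for every $t>0$?
\end{ques}

In Section \ref{norm}, we show that if $M$ has a $C^2$ boundary with positive curvature, then such a pair exists exactly when $M$ is not an intersection body. Thus for every $n\ge5$, with a suitable norm, the failure found in \cite[Theorem 3]{LZ} can be made to occur at all scales at once.

Two ideas in the constructions are borrowed. Section \ref{lower} uses Bourgain's observation \cite{Bo} that for $n\ge7$ a high frequency perturbation of the ball, small enough to keep convexity, can affect the sections less through its linear term than through its quadratic term. We apply it twice, at widely separated frequencies. Section \ref{norm} starts from Lutwak's duality argument \cite{Lu}.

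\section{An upper bound for the densities $e^{-|x|^p}$}\label{upper}

In this section and the next, $d\mu=e^{-|x|^p}dx$ with $p\ge1$. The standard Gaussian measure reduces to $p=2$ by dividing both bodies by $\sqrt2$. Put
$$
\beta=1/p,\qquad y_K=\rho_K^p,\qquad y_L=\rho_L^p,\qquad w(y)=y^{(n-1)\beta-1},
$$
and, for $z\in\mathbb C$ and $\tau>0$,
\begin{gather*}
g_z(\theta)=\int_{y_K(\theta)}^{y_L(\theta)}w(y)e^{-zy}dy,\qquad H(z)=\int_{\Sp}g_z(\theta)\,d\theta,\\
G(\tau)=\int_{\Sp}\int_{y_K(\theta)}^{y_L(\theta)}y^\beta w(y)e^{-\tau y}dy\,d\theta.
\end{gather*}
In polar coordinates, (\ref{hyp}) says that $\Rad g_\tau\ge0$ for all $\tau>0$. Also,
$$
\mu(tL)-\mu(tK)=\beta t^nG(t^p).
$$

\begin{theorem}\label{thm1}
Let $n\ge2$ and $p\ge1$, and let symmetric convex bodies $K,L\subset\R^n$ satisfy (\ref{hyp}) for $d\mu=e^{-|x|^p}dx$. There is $C=C(K,L,p)$ such that for every $T\ge2$ the set $E\cap[T,2T]$ can be covered by at most $CT^{p/2}\ln T$ intervals of length $T^{1-p}$.
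\end{theorem}

For $n\le4$ the set $E$ is empty by \cite{Z1}, so we assume $n\geq5$. In this section, constants may depend on $K,L,p$, but never on $T$. The proof needs four lemmas. The first one shows that exceptional scales occur only where $H$ fails to decrease.

\begin{lemma}\label{lm1}
If $G(\tau)<0$, then $H(\tau+s)>H(\tau)$ for some $s>0$.
\end{lemma}

\begin{proof}
If $\beta=1$, then $G=-H'$. If $\beta<1$, then $y^\beta=c_\beta\int_0^\infty(1-e^{-sy})s^{-1-\beta}ds$ with $c_\beta>0$, and so $G(\tau)=c_\beta\int_0^\infty(H(\tau)-H(\tau+s))s^{-1-\beta}ds$.
\end{proof}

The next two lemmas bound $H$ at complex points by its values at real points. The polynomial constructed below is of Abel-Gontcharoff type: its derivatives of different orders are prescribed at different points.

\begin{lemma}\label{lm2}
Let $u:\Sp\to(0,1)$ be even and Lipschitz, and let $m\in\mathbb N$. There is $C=C(u,m)$ with the following property. For $T\ge C$ and real $v$ with $|v|\le T^5$, there are even smooth functions $a_k:\Sp\to\mathbb C$, $0\le k\le C\ln T$, such that $\sum_k\|a_k\|_{C^m}\le e^{C\ln^2T}$ and
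$$
\Big|Y^{iv}-\sum_ka_k(\theta)Y^k\Big|\le e^{C\ln^2T}\left(|Y-u(\theta)|^m+e^{-T^2}\right)
$$
for all $\theta\in\Sp$ and $0<Y\le1$.
\end{lemma}

\begin{proof}
Extend $u$ to a bounded, even, Lipschitz function on $\R^n$. Put $\delta_0=T^{-5}$ and $\delta_{j+1}=\delta_j^2$. Let $J$ be the first index with $\delta_J\le e^{-T^2}$, so that $J\le C\ln T$.

Let $u_j$ be the convolution of $u$ with the centered Gaussian density of covariance $(c\delta_j)^2I$. It is an even entire function on $\mathbb C^n$. If $|\operatorname{Im}\zeta|<c\delta_j$, the Gaussian kernel centered at $\zeta$ has integral $1$, and its modulus is at most $\sqrt e$ times the kernel centered at $\operatorname{Re}\zeta$. Hence, for a small $c=c(u)$,
\begin{equation}\label{moll}
|u_j(\zeta)-u(\theta)|\le\delta_j\quad\text{if }\theta\in\Sp,\ \zeta\in\mathbb C^n,\ |\zeta-\theta|<c\delta_j.
\end{equation}
Let $V_j$ be the open $c\delta_j$-neighborhood of $\Sp$ in $\mathbb C^n$, and let
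$$
\Omega_j=\{(\zeta,Y)\in\mathbb C^{n+1}:\ |\zeta-\theta|<c\delta_j,\ |Y-u(\theta)|<\delta_j\text{ for some }\theta\in\Sp\}.
$$
The function $F_0(\zeta,Y)=Y^{iv}$ is bounded on $\Omega_0$ by a constant $B_0\ge1$, because $|\arg Y|\le C\delta_0$ there. For $1\le j\le J$, put $k_j=2m(J-j+1)$. Let $P_j(\zeta,\cdot)$ be the Taylor polynomial of degree $k_j-1$ of $F_{j-1}(\zeta,\cdot)$ at the point $u_j(\zeta)$, and let $F_j=F_{j-1}-P_j$. By induction, the coefficients of $P_j$ are even and holomorphic on $V_j$.

Suppose that $|F_{j-1}|\le B_{j-1}$ on $\Omega_{j-1}$. By (\ref{moll}) and Cauchy's estimate on the disc $|Y-u_j(\zeta)|\le\delta_{j-1}/2$, the $k$-th Taylor coefficient has modulus at most $B_{j-1}(2/\delta_{j-1})^k$ for $\zeta\in V_j$. On $\Omega_j$ we have $|Y-u_j(\zeta)|\le2\delta_{j-1}^2$, and summing the tail of the Taylor series gives
$$
|F_j|\le B_j:=B_{j-1}(8\delta_{j-1})^{k_j}\quad\text{on }\Omega_j.
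$$
Now expand $P_j$ in powers of $Y$. Since $|u_j|\le2$ on $V_j$, the moduli of its coefficients add up to at most $D_j:=B_{j-1}(8/\delta_{j-1})^{k_j}$. We have $k_l\ge k_j+2m$ for $l<j$, and $\prod_{l=1}^{j-1}\delta_{l-1}=\delta_{j-1}/\delta_0$. Therefore
$$
D_j\le B_08^{2mJ^2}\delta_{j-1}^{-k_j}(\delta_{j-1}/\delta_0)^{k_j+2m}\le W\delta_j^m,
$$
where $W=B_08^{2mJ^2}\delta_0^{-2m(J+1)}\le e^{C\ln^2T}$. It follows that $B_j=D_j\delta_j^{k_j}\le W\delta_{j+1}^m$, and clearly also $B_0\le W\delta_1^m$.

Define $a_k$ by $\sum_ka_kY^k=P_1+\dots+P_J$. By Cauchy's estimates in $V_j$, each coefficient of $P_j$ has $C^m(\Sp)$ norm at most $C\delta_j^{-m}D_j\le CW$. This proves the first assertion. For the second, let $j\le J$ be the largest index with $|Y-u(\theta)|<\delta_j$, and let $j=0$ if there is none. In both cases $|F_j(\theta,Y)|\le B_j$, so
$$
|F_J(\theta,Y)|\le B_j+\sum_{l>j}D_l\le(J+1)W\delta_{j+1}^m.
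$$
Finally, $\delta_{j+1}\le|Y-u(\theta)|$ if $j<J$, and $\delta_{j+1}\le e^{-T^2}$ if $j=J$.
\end{proof}

\begin{lemma}\label{lm3}
Assume (\ref{hyp}). Then $H\ge0$ on $(0,\infty)$, and for all large $T$, all $\tau>0$ and all real $v$ with $|v|\le T^5$,
$$
|H(\tau+iv)|\le e^{C\ln^2T}\Big(\max_{0\le k\le C\ln T}H(\tau+k)+e^{-T^2}\Big).
$$
\end{lemma}

\begin{proof}
We have $\Rad g_\tau\ge0$ and $\int\Rad g_\tau=c_nH(\tau)$ with $c_n>0$, so $H(\tau)\ge0$. By the continuity of $\Rad^{-1}$, there is $m=m(n)$ such that $\|\Rad^{-1}\chi\|_\infty\le C\|\chi\|_{C^{m-1}}$ for all even smooth $\chi$. Thus
\begin{equation}\label{test}
\Big|\int_{\Sp}\chi g_\tau\Big|=\Big|\int_{\Sp}\Rad^{-1}\chi\cdot\Rad g_\tau\Big|\le C\|\chi\|_{C^{m-1}}H(\tau).
\end{equation}
The functions $u=e^{-y_K}$ and $d=e^{-y_K}-e^{-y_L}$ are even and Lipschitz, and $d$ has the same sign as $g_\tau$. For $0<\delta\le1$, mollify $\operatorname{sign}(d)\mathbf 1_{\{|d|\ge\delta/2\}}$ at scale $c\delta$. The result is an even function $\chi$ with $\chi d\ge0$, with $\chi=\operatorname{sign}d$ on $\{|d|\ge\delta\}$, and with $\|\chi\|_{C^{m-1}}\le C\delta^{1-m}$. By (\ref{test}), $\int_{\{|d|\ge\delta\}}|g_\tau|\le C\delta^{1-m}H(\tau)$. Summing over dyadic $\delta$, we get
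\begin{equation}\label{thick}
\int_{\Sp}|d|^m|g_\tau|\le CH(\tau).
\end{equation}
Apply Lemma \ref{lm2} with $Y=e^{-y}$. For $y$ between $y_K(\theta)$ and $y_L(\theta)$ we have $|Y-u(\theta)|\le|d(\theta)|$, and hence
$$
|H(\tau+iv)|\le\sum_k\Big|\int_{\Sp}a_kg_{\tau+k}\Big|+e^{C\ln^2T}\int_{\Sp}\left(|d|^m+e^{-T^2}\right)|g_\tau|.
$$
It remains to use (\ref{test}), (\ref{thick}) and $|g_\tau|\le C$.
\end{proof}

The last lemma is a variant of the classical estimates for logarithmic derivatives.

\begin{lemma}\label{lm4}
Let $a>0$ and $U,D\ge1$. Let $\Phi$ be entire, with $\Phi(0)=1$ and $|\Phi(z)|\le e^D$ for $|z|\le8U$. Then the set
$$
S=\{\tau\in[-U,U]:\ |\Phi(\tau+s)|>e^{as}|\Phi(\tau)|\text{ for some }s\in(0,U]\}
$$
can be covered by at most $C(a)D$ intervals of length $1$.
\end{lemma}

\begin{proof}
Let $Q$ be the monic polynomial whose zeros, with multiplicities, are those of $\Phi$ in $|z|\le4U$. By Jensen's formula, its degree $N$ is at most $D/\ln2$. Put $\Psi=\Phi/Q$. On $|z|=8U$ we have $|Q(z)|\ge(4U)^N\ge|Q(0)|$, so $|\Psi|\le e^D|\Psi(0)|$ in this disc. Thus $D-\ln|\Psi/\Psi(0)|$ is harmonic and non-negative in $|z|<4U$. By Harnack's inequality, its gradient has length at most $C_0D/U$ in $|z|\le2U$, where $C_0$ is an absolute constant. If $C_0D/U>a/2$, we simply cover all of $[-U,U]$. Otherwise, $S$ is contained in the open set
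$$
S'=\{\tau\in\R:\ |Q(\tau+s)|>e^{as/2}|Q(\tau)|\text{ for some }s>0\}.
$$

For real $\tau$, Poisson's formula gives $\ln|Q(\tau)|=\int_\R\ln|\tau-x|\,d\omega(x)$. Here $\omega$ is the positive measure of mass $N$ to which each real zero contributes a point mass, and each non-real zero its Poisson kernel. If $Q(\tau)\ne0$, then
$$
\frac1s\ln\frac{|Q(\tau+s)|}{|Q(\tau)|}\le\int_{|\tau-x|>s}\frac{d\omega(x)}{\tau-x}+\frac1s\int_{|\tau-x|\le s}\ln\Big(1+\frac s{|\tau-x|}\Big)d\omega(x).
$$
The first term is at most the maximal Hilbert transform of $\omega$ at $\tau$. The second is at most an absolute constant times the Hardy-Littlewood maximal function of $\omega$ at $\tau$. Each of these two maximal functions exceeds $\lambda>0$ on a set of length at most $C\omega(\R)/\lambda$ (see \cite[Chapters 2 and 20]{Ma}). Hence $|S'|\le CN/a$.

Let $b$ be the right endpoint of a component of $S'$, and let $q(\tau)=|Q(\tau)|^2e^{-a\tau}$. Since $b\notin S'$, we have $q\le q(b)$ on $[b,\infty)$. For $\tau$ in the component, the maximum of $q$ on $[\tau,\infty)$ is attained outside $S'$, so $q(\tau)\le q(b)$ as well. Thus $q'(b)=0$. As $q'$ has at most $2N$ zeros, $S'$ has at most $2N$ components, and it can be covered by at most $|S'|+2N$ intervals of length $1$.
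\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
It is enough to show that, for large $T$, the set $\{\tau\in[T,2T]:G(\tau)<0\}$ can be covered by $C\sqrt T\ln T$ intervals of length $1$. The theorem then follows from the substitution $\tau=t^p$.

If $H\equiv0$, then $G\ge0$ by Lemma \ref{lm1}. Otherwise, fix $\sigma_0>0$ with $H(\sigma_0)>0$. Let $a=\min_{\Sp}\min(y_K,y_L)>0$. The entire function $A(z)=e^{az}H(z)$ is bounded for $\operatorname{Re}z\ge0$. By the three lines theorem,
$$
h(\sigma)=\ln\sup_{v\in\R}\Big|A(\sigma+iv)e^{-\sqrt{(\sigma+iv)/T}}\Big|
$$
is convex on $[0,\infty)$. It is bounded above, and therefore non-increasing. Since $h(0)\le C$ and $h(\sigma_0)\ge-C$, its right derivative satisfies
\begin{equation}\label{slope}
-C\le h'\le0\quad\text{on }[\sigma_0,\infty).
\end{equation}
By the definition of $h$,
\begin{equation}\label{above}
\ln|A(z)|\le h(\operatorname{Re}z)+\sqrt{|z|/T},\qquad\operatorname{Re}z\ge0.
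\end{equation}

Let $\tau\in[T,2T]$. By (\ref{slope}), $e^{h(\tau)}\ge e^{-CT}$. The points with $|v|>T^5$ contribute at most $Ce^{-T^2/2}$ to the supremum defining $e^{h(\tau)}$. Applying Lemma \ref{lm3} to the other points, we find $\tau^*\in[\tau,\tau+C\ln T]$ with
\begin{equation}\label{below}
\ln A(\tau^*)\ge h(\tau)-C\ln^2T\ge h(\tau^*)-C\ln^2T.
\end{equation}
Put $U=\sqrt T\ln T$. For $s>U$ and large $T$, (\ref{above}) and (\ref{below}) give
$$
\ln H(\tau+s)\le-a(\tau+s)+h(\tau)+\sqrt{2+s/T}<\ln H(\tau^*).
$$
So if $G(\tau)<0$, the number $s$ in Lemma \ref{lm1} can be chosen in $(0,U]$. For this $s$,
\begin{equation}\label{rise}
A(\tau+s)>e^{as}A(\tau)\ge0.
\end{equation}

For integers $0\le j\le T/U$, let $b_j=(T+jU)^*$. The intervals $[b_j-U,b_j+U]$ cover $[T,2T]$. Put
$$
\Phi_j(z)=e^{-h'(b_j)z}A(b_j+z)/A(b_j).
$$
By (\ref{above}), (\ref{below}) and the convexity of $h$, for $|z|\le8U$ we have
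$$
\ln|\Phi_j(z)|\le D_j:=8U\big(h'(b_j+8U)-h'(b_j-8U)\big)+C\ln^2T.
$$
Suppose that $\tau\in[T,2T]$, $|\tau-b_j|\le U$ and $G(\tau)<0$. Since $h'(b_j)\le0$, (\ref{rise}) shows that $\tau-b_j$ belongs to the set $S$ of Lemma \ref{lm4} for $\Phi_j$. Hence $C\sum_jD_j$ intervals of length $1$ suffice. The intervals $[b_j-8U,b_j+8U]$ have bounded overlap, so (\ref{slope}) gives
\[
\sum_jD_j\le CU+C\frac TU\ln^2T\le C\sqrt T\ln T.\qedhere
\]
\end{proof}

\section{Counterexamples at arbitrarily large scales}\label{lower}

In this section we show that Theorem \ref{thm1} is sharp for $n\ge7$, up to logarithmic factors. We keep the notation $\beta,w,y_K,y_L,g_\tau,G$.

\begin{theorem}\label{thm2}
Let $n\ge7$ and $p\ge1$, and let $2\le\tau_1<\tau_2<\dots$ satisfy
\begin{equation}\label{gaps}
\sum_j\frac{\ln\tau_{j+1}}{\tau_{j+1}-\tau_j}<\infty.
\end{equation}
There are symmetric convex bodies of revolution $K,L\subset\R^n$ that satisfy (\ref{hyp}) for $d\mu=e^{-|x|^p}dx$, and such that for all large $j$
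$$
\mu(tK)>\mu(tL)\quad\text{whenever}\quad|t^p-\tau_j|\le\frac1{8p}.
$$
\end{theorem}

In the proof, constants depend only on $n$ and $p$. The bodies $X=K,L$ will be given by
\begin{equation}\label{body}
y_X(\theta)=1+x+u_X(x),\qquad x=\varepsilon\theta_n^2,
\end{equation}
where $u_X\in C^2[0,\varepsilon]$, $u_X(0)=0$ and $\|u_X\|_{C^2}\le1$. Then $\|\rho_X-1\|_{C^2}\le C\varepsilon$. We fix $\varepsilon=\varepsilon(n,p)\le1/4$ so small that all such bodies are convex. Note that $1\le y_X\le2$.

For a function $q$ on $[0,\varepsilon]$, put
$$
I_{\lambda,s}(q)=\int_0^\varepsilon q(x)x^{-1/2}(s-x)_+^\lambda\,dx.
$$
Let $g(\theta)=q(\varepsilon\theta_n^2)$ and $s=\varepsilon(1-\xi_n^2)>0$. Slicing the spheres perpendicularly to the axis, we get
$$
\Rad g(\xi)=cs^{-(n-3)/2}I_{(n-4)/2,s}(q),\qquad\int_{\Sp}g=c'I_{(n-3)/2,\varepsilon}(q),
$$
with $c,c'>0$. For $\lambda>3/2$ we have $I_{\lambda,s}=c_\lambda\int_0^s(s-r)^{\lambda-5/2}I_{3/2,r}\,dr$ with $c_\lambda>0$. Since $n\ge7$, in order to prove $\Rad g\ge0$ it is therefore enough to check that $I_{3/2,s}(q)\ge0$ for all $s\in(0,\varepsilon]$.

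We will use the following estimate. If $\lambda\ge3/2$, $0\le s\le1$, $N\ge1$, and $\psi\in C^3$ is supported in $(0,1)$, then
\begin{equation}\label{osc}
\Big|\int\psi(x)(s-x)_+^\lambda\cos Nx\,dx\Big|\le C_\lambda\|\psi\|_{C^3}N^{-5/2}.
\end{equation}
Indeed, let $\Theta$ be the second derivative of $\psi(x)(s-x)_+^\lambda$. After two integrations by parts, the left-hand side is at most $N^{-2}\int|\Theta(x+\pi/N)-\Theta(x)|\,dx$. The worst possible singularity of $\Theta$ is $(s-x)_+^{-1/2}$, so the last integral is at most $C_\lambda\|\psi\|_{C^3}N^{-1/2}$.

The next lemma produces one interval of exceptional scales, at a prescribed place and with a prescribed amplitude. The difference of the sections will be close to a positive weight times $(\tau-\sigma')^2$, and $G$ will be negative just after the double zero $\sigma'$.

\begin{lemma}\label{lm5}
There are constants $B\ge50$ and $\sigma_*$ with the following property. Let $\sigma\ge\sigma_*$, $\ell=\sigma^{-2}$, $0\le x_0\le\varepsilon/4$ and $0<\kappa\le\sigma^{-B}$. Then there are smooth functions $u_K,u_L$, supported in $[x_0+\ell,x_0+6\ell]$ and of $C^2$ norm at most $\ell$, such that the bodies (\ref{body}) satisfy (\ref{hyp}) and
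\begin{align}
|G(\tau)|&\le\kappa(\sigma+\tau)^6e^{-\tau(1+x_0)}&&\text{for all }\tau>0,\label{size}\\
G(\tau)&\le-\kappa\sigma^{-3}e^{-\tau(1+x_0)}&&\text{for }|\tau-\sigma|\le\beta/8.\label{neg}
\end{align}
\end{lemma}

\begin{proof}
Fix a non-zero smooth function $\chi_0:\R\to[0,1]$ supported in $[0,1]$, and put
$$
\omega(x)=\chi_0\Big(\frac{x-x_0}\ell-1\Big),\qquad\chi(x)=\chi_0\Big(\frac{x-x_0}\ell-5\Big).
$$
Let $\sigma'=\sigma-3\beta/8$. For a smooth function $F$ on $[1,2]$, define
$$
\Lambda F(x)=\Big(\frac d{dy}+\sigma'\Big)^2\frac{F(y)}{w(y)}\bigg|_{y=1+x}=\sum_{k=0}^2c_k(x)F^{(k)}(1+x).
$$
Here $\|c_0\|_{C^3},\|c_1\|_{C^3}\le C\sigma^2$ and $\|c_2\|_{C^3}\le C$. We choose two amplitudes and two frequencies:
$$
\eta=\sigma^{-270},\qquad N_1=\eta^{-4/9},\qquad\delta=\sqrt\kappa,\qquad N_2=\delta^{-4/9}.
$$
Put $v=\eta\chi\cos N_1x$ and $b=\chi^2c_1+2\eta^{-1}\chi c_2\cos N_1x$. With the upper signs for $L$ and the lower signs for $K$, let
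$$
u_{L},u_{K}=v+\delta(\chi\pm b)\cos N_2x\pm\frac\kappa2\big(\chi^3c_0+\sigma^{-1}\omega\big).
$$
Below, the exponent in $\sigma^C$ never depends on $B$. We have $\|v\|_{C^2}\le C\eta^{1/9}$ and $\|u_X\|_{C^2}\le C\eta^{1/9}+\sigma^C\delta^{1/9}$. Both are at most $\ell$ if $B$ and $\sigma_*$ are large.

Write $\int_{y_K}^{y_L}F(y)\,dy=q_F^\omega(x)+q_F^\chi(x)$, where the two terms live on the supports of $\omega$ and $\chi$, respectively. Let $\|F\|$ be the $C^5$ norm of $F$ on $[1+x_0+4\ell,2]$.

\begin{claim}\label{cl1}
If $B$ and $\sigma_*$ are large, then for $\lambda\in\{3/2,(n-3)/2\}$ and $0<s\le\varepsilon$,
$$
\big|I_{\lambda,s}(q_F^\chi)-\kappa I_{\lambda,s}(\chi^3\Lambda F)\big|\le\kappa\sigma^{-20}\|F\|.
$$
\end{claim}

\noindent{\it Proof of Claim \ref{cl1}.}
Let $y_1=1+x+v$. On the support of $\chi$, the points $y_1,y_K,y_L$ lie in $[1+x_0+4\ell,2]$, and
$$
y_L-y_K=2\delta b\cos N_2x+\kappa\chi^3c_0,\qquad\tfrac12(y_L+y_K)=y_1+\delta\chi\cos N_2x.
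$$
The midpoint rule and Taylor's formula at $y_1$ give
$$
q_F^\chi=\kappa\tilde q+2\delta bF(y_1)\cos N_2x+\kappa\chi bF'(y_1)\cos2N_2x+O(\sigma^C\delta^3\|F\|),
$$
where $\tilde q=\chi^3c_0F(y_1)+\chi bF'(y_1)$. Since $x\ge\ell$ on the support of $\chi$, the functions $x^{-1/2}bF(y_1)$ and $x^{-1/2}\chi bF'(y_1)$ have $C^3$ norms at most $\sigma^C\|F\|$. Also $\delta N_2^{-5/2}=\kappa\delta^{1/9}$. So (\ref{osc}) yields
$$
|I_{\lambda,s}(q_F^\chi)-\kappa I_{\lambda,s}(\tilde q)|\le\kappa\sigma^C\delta^{1/9}\|F\|.
$$
Next, Taylor's formula at $1+x$ gives
\begin{align*}
\tilde q=\chi^3\Lambda F&+2\eta^{-1}\chi^2c_2F'(1+x)\cos N_1x\\
&+\chi^3c_2F''(1+x)\cos2N_1x+O(\sigma^2\eta\|F\|).
\end{align*}
The functions $x^{-1/2}\chi^2c_2F'(1+x)$ and $x^{-1/2}\chi^3c_2F''(1+x)$ have $C^3$ norms at most $C\ell^{-7/2}\|F\|=C\sigma^7\|F\|$. Also $\eta^{-1}N_1^{-5/2}=\sigma^{-30}$. So (\ref{osc}) yields
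$$
|I_{\lambda,s}(\tilde q)-I_{\lambda,s}(\chi^3\Lambda F)|\le C\sigma^{-23}\|F\|.
$$
Since $\delta\le\sigma^{-B/2}$, the claim follows.

\medskip

We apply the claim to $F_\tau(y)=w(y)e^{-\tau y}$ and to $\tilde F_\tau(y)=y^\beta F_\tau(y)$. Note that
\begin{equation}\label{Fnorm}
\|F_\tau\|,\ \|\tilde F_\tau\|\le C(1+\tau)^5e^{-\tau(1+x_0+4\ell)}.
\end{equation}
On the support of $\omega$ we have $y_L-y_K=\kappa\sigma^{-1}\omega\ge0$, and $y_K,y_L\in[1+x_0,1+x_0+3\ell]$.

To prove (\ref{hyp}), take $F=F_\tau$, with any $\tau>0$. We must check that $I_{3/2,s}(q_F^\omega+q_F^\chi)\ge0$. If $s\le x_0+5\ell$, only $q_F^\omega\ge0$ contributes. Let $s>x_0+5\ell$. Using (\ref{Fnorm}) and $e^{\tau\ell}\ge c\ell^5(1+\tau)^5$, we get
$$
I_{3/2,s}(q_F^\omega)\ge c\kappa\sigma^{-1}\ell^{5/2}e^{-\tau(1+x_0+3\ell)}\ge c\kappa\sigma^{-16}\|F\|.
$$
For large $\sigma$ this exceeds the error in Claim \ref{cl1}. The main term is non-negative, because $\Lambda F_\tau=(\tau-\sigma')^2e^{-\tau(1+x)}$. This proves (\ref{hyp}).

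Now take $F=\tilde F_\tau$, so that $G(\tau)=c'I_{(n-3)/2,\varepsilon}(q_F^\omega+q_F^\chi)$. With $r=\tau-\sigma'$ and $y=1+x$,
$$
\Lambda\tilde F_\tau=e^{-\tau y}\left(ry^{\beta-1}(ry-2\beta)+\beta(\beta-1)y^{\beta-2}\right).
$$
The estimate (\ref{size}) follows from this formula, Claim \ref{cl1}, (\ref{Fnorm}), and the bound $0\le q_F^\omega\le C\kappa\sigma^{-1}\omega\,e^{-\tau(1+x_0)}$.

Finally, let $|\tau-\sigma|\le\beta/8$. Then $\beta/4\le r\le\beta/2$, and so $\Lambda\tilde F_\tau\le-\beta^2e^{-\tau y}/8$. On $[x_0+\ell,x_0+6\ell]$, the factor $e^{-\tau y}$ is comparable to $e^{-\tau(1+x_0)}$, and the weight $x^{-1/2}(\varepsilon-x)^{(n-3)/2}$ is comparable to $Z=(x_0+\ell)^{-1/2}\ge1$. Hence
$$
G(\tau)\le\kappa e^{-\tau(1+x_0)}\left(-cZ\ell+C\sigma^{-1}Z\ell+C\sigma^{-15}\right),
$$
which gives (\ref{neg}) for large $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
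We place infinitely many perturbations from Lemma \ref{lm5} on disjoint zones approaching the equator, in such a way that the $j$-th one dominates near $\tau_j$. Put
$$
U_j=\tau_{j+1}-\tau_j,\quad m_j=\frac{\tau_j+\tau_{j+1}}2,\quad\Delta_j=\frac{2B\ln\tau_{j+1}}{U_j},\quad x_j=\sum_{i\ge j}\Delta_i.
$$
By (\ref{gaps}), after discarding finitely many terms we may assume that $U_j\ge1$ for all $j$, that $x_1\le\varepsilon/4$, and that $\tau_1$ is as large as we need. Let $\kappa_1=\tau_1^{-B}$ and $\kappa_{j+1}=\kappa_je^{-m_j\Delta_j}$. Since $m_j\ge U_j/2$, we have $\kappa_j\le\tau_j^{-B}$ for all $j$.

Apply Lemma \ref{lm5} with $(\sigma,x_0,\kappa)=(\tau_j,x_j,\kappa_j)$, and call the resulting functions $u_{K,j}$, $u_{L,j}$ and $G_j$. The supports for different $j$ are disjoint, because $6\tau_{j+1}^{-2}\le\Delta_j$. The series $u_X=\sum_ju_{X,j}$ converge in $C^2$, and they define convex bodies $K,L$ by (\ref{body}). As the supports are disjoint, the function $g_\tau$ of this pair is the sum of the functions $g_\tau$ of the individual pairs. Hence (\ref{hyp}) holds, and $G=\sum_jG_j$.

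Let $|\tau-\tau_j|\le\beta/8$, and put $\pi_i=\kappa_ie^{-\tau(1+x_i)}$. Then $\pi_{i+1}/\pi_i=e^{(\tau-m_i)\Delta_i}$. We have $\tau-m_i\ge U_i/4$ for $i<j$, and $\tau-m_i\le-U_i/4$ for $i\ge j$. Since $B\ge50$, it follows that
$$
\pi_i\le\max(\tau_i,\tau_j)^{-25}\pi_j,\qquad i\ne j.
$$
By (\ref{size}) and (\ref{neg}),
\[
\frac{G(\tau)}{\pi_j}\le-\tau_j^{-3}+3^6\sum_{i\ne j}\max(\tau_i,\tau_j)^{-19}\le-\tau_j^{-3}+C\tau_j^{-18}<0.\qedhere
\]
\end{proof}

Together, the two theorems answer Question \ref{q1} for $n\ge7$.

\begin{cor}
Let $n\ge7$ and $p\ge1$, and consider pairs of symmetric convex bodies in $\R^n$ that satisfy (\ref{hyp}) for $d\mu=e^{-|x|^p}dx$.
\begin{enumerate}
\item[(a)] There is a pair with $|E\cap[T,2T]|\ge cT^{1-p/2}/(\ln T\,\ln\ln T)$ for all large $T$.
\item[(b)] The set $E$ has finite length for every pair if and only if $p>2$.
\item[(c)] Let $p=2$. If $\alpha>1$, there is a pair with $\mu(j^\alpha K)>\mu(j^\alpha L)$ for all large integers $j$. If $0<\alpha<1$, there is no such pair.
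\end{enumerate}
\end{cor}

\begin{proof}
The sequence $\tau_j=(j\ln j\,\ln\ln j)^2$, $j\ge16$, satisfies (\ref{gaps}). For large $T$, at least $cT^{p/2}/(\ln T\,\ln\ln T)$ of its terms lie in $[T^p+1,(2T)^p-1]$. They give disjoint intervals in $E\cap[T,2T]$, each of length at least $cT^{1-p}$. This proves (a). Summing (a) over $T=2^k$ gives $|E|=\infty$ for $p\le2$, and summing the bound of Theorem \ref{thm1} gives $|E|<\infty$ for $p>2$. This proves (b).

For $\alpha>1$, the sequence $\tau_j=j^{2\alpha}$, $j\geq2$, satisfies (\ref{gaps}). For $\alpha<1$, at least $cT^{\min(2,1/\alpha)}$ intervals of length $1/T$ are needed to cover the points $j^\alpha\in[T,2T]$, which is more than Theorem \ref{thm1} allows.
\end{proof}

\section{Counterexamples at all scales for densities depending on a norm}\label{norm}

We now turn to Question \ref{q2}. In contrast with \cite[Theorem 3]{LZ}, the body that defines the measure need not be one of the two bodies being compared.

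\begin{theorem}\label{thm3}
Let $M\subset\R^n$ be a symmetric convex body, and let $\mu$ have density $e^{-\phi(\|x\|_M)}$, where $\phi:[0,\infty)\to[0,\infty)$ is convex, non-decreasing and non-constant.
\begin{enumerate}
\item[(a)] If $M$ is an intersection body and symmetric convex bodies $K,L$ satisfy (\ref{hyp}), then there are arbitrarily large $t$ with $\mu(tK)\le\mu(tL)$.
\item[(b)] If $M$ has a $C^2$ boundary with positive curvature and is not an intersection body, then there are symmetric convex bodies $K,L$, independent of $\phi$, that satisfy (\ref{hyp}) and have $\mu(tK)>\mu(tL)$ for every $t>0$.
\end{enumerate}
\end{theorem}

Bodies $M$ as in (b) exist exactly when $n\ge5$ (see \cite{GKS, Zh}).

\begin{proof}
Let $f=e^{-\phi}$.

(a) Write $\rho_M=\Rad\psi$ with $\psi\ge0$. The function $D=\mathbf 1_L-\mathbf 1_K$ has compact support and vanishes near the origin. Integrating (\ref{hyp}) with respect to $\psi$, we get
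$$
\int_{\R^n}D(x)\|x\|_M^{-1}f(r\|x\|_M)\,dx\ge0,\qquad r>0.
$$
Let $q>1$. Multiplying by $r^{q-2}$ and integrating in $r$ gives $\int D(x)\|x\|_M^{-q}dx\ge0$. Put
$$
V(t)=t^{-n}\big(\mu(tL)-\mu(tK)\big)=\int_{\R^n}D(x)f(t\|x\|_M)\,dx.
$$
Then $\int_0^\infty t^{q-1}V(t)\,dt$ is a positive multiple of $\int D(x)\|x\|_M^{-q}dx$, so it is non-negative. The function $V$ is bounded and continuous. If it were negative on some $[t_0,\infty)$, this integral would be at most $q^{-1}t_0^q\big(C-c(3^q-2^q)\big)$, which is negative for large $q$.

(b) Here $n\ge5$. The even distribution $\Rad^{-1}\rho_M$ is not a non-negative measure, so it is negative on some strictly positive, even, smooth function. Writing this function as $\Rad g$, we obtain an even smooth $g$ with
\begin{equation}\label{dual}
\Rad g>0\ \text{ on }\Sp,\qquad\int_{\Sp}g\rho_M<0.
\end{equation}
Scale $g$ so that $|g|\rho_M^{1-n}\le1/8$, and put $a_K=1/4$ and $a_L=1/4+g\rho_M^{1-n}$.

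Let $b$ be a smooth even function on $\R$ with $b(0)=1$, strictly decreasing on $[0,1]$ and zero on $[1,\infty)$. For $0<y<1$, write $\{b>y\}=(-r(y),r(y))$. Let $Q(\theta)=\theta_1^2+\theta_2^2$. For $X=K,L$, define
$$
P_X(\theta)=\sum_{k\in\mathbb Z}b\Big(\frac{NQ(\theta)-k}{a_X(\theta)}\Big),\qquad\rho_X=\rho_M(1+\eta P_X).
$$
We will first choose a large $N$, and then a small $\eta\in(0,1]$. Note that $0\le P_X\le1$, and that $P_X>y$ exactly when $\operatorname{dist}(NQ,\mathbb Z)<r(y)a_X$.

\begin{claim}\label{cl2}
As $N\to\infty$, uniformly in $\xi\in\Sp$ and $y\in(0,1)$,
\begin{align*}
D_\xi(y)&:=\int_{\Sp\cap\xi^\perp}\rho_M^{n-1}\big(\mathbf 1_{\{P_L>y\}}-\mathbf 1_{\{P_K>y\}}\big)=2r(y)\Rad g(\xi)+o(1),\\
D_0(y)&:=\int_{\Sp}\rho_M^n\big(\mathbf 1_{\{P_L>y\}}-\mathbf 1_{\{P_K>y\}}\big)=2r(y)\int_{\Sp}g\rho_M+o(1).
\end{align*}
\end{claim}

\noindent{\it Proof of Claim \ref{cl2}.}
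By compactness, it is enough to consider sequences with $N\to\infty$, $\xi_N\to\xi$ and $r(y_N)\to r\in[0,1]$. The form $Q$ takes both values $0$ and $1$ on $\Sp\cap\xi^\perp$. Its critical points on this sphere are therefore eigenvectors of a non-scalar quadratic form, and they form a closed null set. Cutting off a small neighborhood of this set and integrating by parts, we get
$$
\int_{\Sp\cap\xi_N^\perp}\chi\,e^{2\pi ikNQ}\to0
$$
for every smooth $\chi$ and every integer $k\ne0$. So the image of the surface measure of $\Sp\cap\xi_N^\perp$ under $\theta\mapsto(\theta,NQ(\theta)\bmod1)$ converges weakly to the product of the surface measure of $\Sp\cap\xi^\perp$ and the uniform measure on $\R/\mathbb Z$. The sets $\{(\theta,s):\operatorname{dist}(s,\mathbb Z)<ra_X(\theta)\}$ increase with $r$, their boundaries are null for the limit measure, and their fibers have length $2ra_X(\theta)$. Since $\rho_M^{n-1}(a_L-a_K)=g$, the first formula follows. The same argument on $\Sp$ gives the second, and the claim is proved.

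\medskip

Put $W_k(y)=(1+\eta y)^kf(t(1+\eta y))$. In polar coordinates,
\begin{align*}
\mu_{n-1}(tL\cap\xi^\perp)-\mu_{n-1}(tK\cap\xi^\perp)&=\eta t^{n-1}\int_0^1W_{n-2}(y)D_\xi(y)\,dy,\\
\mu(tL)-\mu(tK)&=\eta t^n\int_0^1W_{n-1}(y)D_0(y)\,dy.
\end{align*}
Since $f$ is non-increasing, $W_k(y+1/2)\le2^nW_k(y)$ for $k=n-2,n-1$. Hence
$$
\int_0^1W_k(y)r(y)\,dy\ge2^{-n-1}r(1/2)\int_0^1W_k(y)\,dy.
$$
By (\ref{dual}) and Claim \ref{cl2}, we can therefore fix $N$, independent of $\phi,t,\xi,\eta$, so that the first difference is positive and the second is negative. Finally, $P_K$ and $P_L$ are even $C^2$ functions and $M$ has positive curvature, so $K$ and $L$ are symmetric convex bodies when $\eta$ is small enough.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Bo} J.~Bourgain, \emph{On the Busemann-Petty problem for perturbations of the ball}, Geom. Funct. Anal. 1 (1991), 1--13.

\bibitem{GKS} R.~J.~Gardner, A.~Koldobsky and T.~Schlumprecht, \emph{An analytic solution to the Busemann-Petty problem on sections of convex bodies}, Ann. of Math. 149 (1999), 691--703.

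\bibitem{He} S.~Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, Boston, 1999.

\bibitem{KZ} A.~Koldobsky and A.~Zvavitch, \emph{Isomorphic Busemann-Petty for arbitrary measures: the sharp order}, arXiv:2608.02098.

\bibitem{LZ} M.~Lafi and A.~Zvavitch, \emph{Measure comparison problems for dilations of convex bodies}, arXiv:2403.15682.

\bibitem{LZ2} M.~Lafi and A.~Zvavitch, \emph{Geometric large-deviation-type principles for mixed measures}, arXiv:2602.18927.

\bibitem{Lu} E.~Lutwak, \emph{Intersection bodies and dual mixed volumes}, Adv. Math. 71 (1988), 232--261.

\bibitem{Ma} P.~Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, Cambridge, 1995.

\bibitem{Zh} G.~Zhang, \emph{A positive solution to the Busemann-Petty problem in $\R^4$}, Ann. of Math. 149 (1999), 535--543.

\bibitem{Z1} A.~Zvavitch, \emph{The Busemann-Petty problem for arbitrary measures}, Math. Ann. 331 (2005), 867--887.

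\bibitem{Z2} A.~Zvavitch, \emph{Gaussian measure of sections of dilates and translations of convex bodies}, Adv. in Appl. Math. 41 (2008), 247--254.

\bibitem{Z3} A.~Zvavitch, \emph{Simultaneous Busemann-Petty and Shephard volume comparisons}, arXiv:2608.29505.

\end{thebibliography}

\end{document}
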